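# Conditioning through relays: an area law for implant-induced plasticity in excitatory networks with slow, weak rate fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-triggered stimulation by a bidirectional brain-computer interface (BBCI) strengthens the functional connection between two cortical sites. The usual explanation is spike-timing-dependent plasticity (STDP) at the synapses that join them. What happens when the sites communicate only through relays, some of whose synapses the implant depresses? We answer this in the averaged excitatory model of Lajoie et al., extended to arbitrary directed wiring. We take the limit of slow and weak rate fluctuations, with a stimulation delay proportional to their correlation time, and assume that only one fluctuating source reaches the recorded site. Each synaptic change is then determined by a signed area in a planar drawing of the network. Individual routes can weaken. Nevertheless, if the conditioning dose is below a network-independent constant, the source's total influence increases at every site that it reaches and that the stimulus reaches without passing through it. We give a lower bound on the gain, with a sharp constant. Examples show that neither the dose bound nor the single-source assumption can be dropped.

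## 1. Introduction

The influence of one cortical site on another is carried by many routes. Most of them pass through relay populations, and many contain loops. Plasticity acts on single synapses, which have no information about the routes they belong to. It is therefore unclear when a local rule can be trusted to strengthen a connection as a whole.

BBCI experiments raise this issue directly. When spikes at one site of motor cortex trigger stimuli at another, the output evoked from the first site shifts toward that of the second [1]. Stimuli triggered by muscle activity also reorganize cortical output [2], and closed-loop stimulation has improved recovery after cortical injury in rats [3]. These outcomes reflect all routes together.

Lajoie, Krouchev, Kalaska, Fairhall and Fetz [4] explained the results of [1] with a correlation-based model of three interconnected groups. After checking evoked responses in simulations, they used the mean direct synapse as their measure of functional connectivity. They also found that conditioning changes collateral synapses, and suggested applying it during slowly fluctuating states such as sleep. This leads to a question. If the direct synapse is absent, as it may be after a lesion, then only collateral changes remain. **Do they add up to a stronger connection?**

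Earlier theory provides the equations for this question. The dependence of STDP on correlations was developed in [5,6] and expanded in network motifs in [7,8]. The weakening of loops was studied in [9], and several conditioning protocols were simulated in [10]. For slow signals, STDP is known to respond to the time derivative of the postsynaptic rate [11,12]. Rules of this kind can assign credit to hidden synapses when weights are symmetric [13]. We know of no result that gives the sign of the total effect of conditioning for arbitrary directed wiring.

Here we obtain one, for slow and weak fluctuations of which a single source, the *driver*, reaches the recorded site. In this regime we prove the following.

1. The change of each synapse is determined by the signed area that it sweeps in a planar drawing of the network.
2. Below a universal dose, the driver's total influence on a site never decreases, and its increase obeys a sharp lower bound. No symmetry of the wiring is needed.
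3. If the weights have no ceiling and only the driver has external input, all routes between two sites change by the same factor, at any dose.
4. Single routes can weaken at any dose. With a large dose or a second driver, the total influence can fall too.

The drawing combines the ancestry interpretation of Hawkes processes [14] with barycentric placement in the manner of Tutte [15]. The proof of point 2 follows Burkholder's method of finding a special function with a concavity property [16].

## 2. Results

We consider finitely many excitatory sites with rates

$$
\lambda_i(t)=\nu_i(t)+\sum_j J_{ij}\,(\epsilon_{ij}*\lambda_j)(t)+q_i\,\lambda_a(t-d). \tag{1}
$$

Here $J_{ij}\ge0$ is the total weight from $j$ to $i$, and $\epsilon_{ij}$ is a normalized transmission filter. The implant records at site $a$ and stimulates site $i$ with gain $q_i\ge 0$ after a delay $d$. Write $r_i$ for the mean rates and $G=(I-J)^{-1}$. Our assumptions, detailed in *Methods*, are:

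(i) All synapses follow one multiplicative STDP rule, driven by rate correlations.

(ii) The drives $\nu_i$ are mutually uncorrelated, with means $\bar\nu_i\ge0$ and autocovariances $\mu^2\chi_i\bar\nu_i^2e^{-\tau^2/2\sigma^2}$, where $\chi_i\ge0$.

(iii) The depth $\mu$ is small, the width $\sigma$ is large, and $d=\delta\sigma$ for a fixed $\delta>0$.

(iv) Exactly one site is a *driver*, meaning a site $l$ with $\chi_l\bar\nu_lG_{al}>0$. We call it $o$ and normalize $\chi_o=1$.

The basic case is $o=a$. Sites with no path to $a$ may fluctuate, and every site may receive constant background input.

A *route* is a walk along synapses that starts at $o$ and never returns to it. Its weight is the product of its synaptic weights. The *influence* of $o$ on $k$ is

$$
K_k(J)=\sum_{\text{routes to }k}\text{weight}=\frac{G_{ko}}{G_{oo}} .
$$

It counts the extra spikes at $k$ per extra spike at $o$, when $o$ is probed with the implant off.

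Let $J^0$ be the connectivity that STDP produces from uncorrelated activity. In that state every synapse sits at the same fraction $w_0$ of its ceiling. The parameters of [4] give $w_0\approx0.053$, and $w_0=0$ denotes the rule without a ceiling. In general, the equilibria of STDP are the solutions of

$$
J^0_{ij}=J_{ij}\,\Psi\big(\Theta_{ij}(J)\big),\qquad \Psi(z)=w_0+w_1e^{-z},\qquad w_1=1-w_0, \tag{2}
$$

where $\Theta_{ij}$, defined in Equation (8), measures the excess of potentiating over depressing spike pairs.

### 2.1 Synaptic changes obey an area law

Attribute the spikes of a site $i\ne o$ to site $j$, to the implant ($\dagger$) or to its own drive ($\circ$), in the proportions

$$
\pi_{ij}=\frac{J_{ij}r_j}{r_i},\qquad \pi_{i\dagger}=\frac{q_ir_a}{r_i},\qquad \pi_{i\circ}=\frac{\bar\nu_i}{r_i}.
$$

These sum to one. Follow the attributions backward from $i$ until reaching $o$, $\dagger$ or $\circ$. Let $V_i$ be the probability of stopping at the driver, and $U_i$ the probability of stopping at the implant.

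Draw site $i$ at $x_i=(V_i,U_i)$. The drawing lies in the triangle $\mathcal T$ with corners $x_o=(1,0)$, $x_\dagger=(0,1)$ and $x_\circ=(0,0)$. Every site other than $o$ is the average of its inputs:

$$
x_i=\sum_j\pi_{ij}x_j . \tag{3}
$$

Sums against $\pi_{ij}$ always include $j=\dagger,\circ$. Define

$$
A_{ij}=A(x_i,x_j)=U_iV_j-V_iU_j\in[-1,1].
$$

This is twice the signed area swept about the origin by the arrow from $j$ to $i$.

Finally, put $\kappa=m\mu^2/(\gamma\sigma)$. Here $\gamma$ is the weight-dependence exponent, and $m$ is the sum of the mean lags of the two STDP lobes. With $g=(Gq)_a<1$ the gain of the implant's loop, define the *dose*

$$
\beta=\kappa\,h\,\frac{\bar\nu_o^2G_{ao}G_{oo}}{r_ar_o},\qquad h=\sum_{N\ge1}g^{N-1}N\delta\,e^{-N^2\delta^2/2}.
$$

**Theorem 1.** *Under (i)–(iv), $0<\beta\le\kappa/\sqrt e$, and*

$$
\Theta_{ij}=\beta A_{ij}+\kappa\,O(\mu^2+1/\sigma).
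$$

*For a given network, the error is uniform over compact sets of admissible (stable) weights. Its constant does not depend on $\gamma$ or on the amplitudes of the STDP lobes.*

Accordingly, we call an admissible $J$ a **reduced equilibrium** if

$$
J^0_{ij}=J_{ij}\,\Psi(\beta A_{ij}), \tag{4}
$$

with $\beta$ and $A$ computed from $J$ itself.

System (4) is the limit of (2) as $\mu$, $1/\sigma$ and $\gamma$ tend to zero with $\kappa$, $w_0$ and $J^0$ fixed. By Theorem 1, equilibria that stay in a compact admissible set can accumulate only at reduced equilibria. Without stimulation they converge to $J^0$. Brouwer's theorem, applied to $J\mapsto J^0/\Psi(\beta A)$, gives a reduced equilibrium whenever $e^\kappa J^0$ is admissible.

This is our first finding (point 1 in *Introduction*): *in the limit, a synapse is potentiated if it turns counterclockwise in the drawing, and depressed if it turns clockwise.*

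### 2.2 Conditioning increases the driver's influence throughout the network

A route may turn both ways, so Theorem 1 does not determine what happens to $K_k$. Our main result does. Set

$$
\beta_*=\begin{cases}2,& w_0=0,\\ 1/2,&0<w_0\le 1/16,\\ 1/20,&1/16<w_0<1.\end{cases}
$$

**Theorem 2.** *In any network with a single driver, every reduced equilibrium $J$ with $\beta\le\beta_*$ satisfies, at every site $k$,*

$$
K_k(J)\ \ge\ K_k(J^0)\,\exp\!\Big(\tfrac12\,w_1\beta\,U_kV_k\Big). \tag{5}
$$

*If $U_kV_k=0$, the influence is unchanged. For each $w_0$ and each $\beta\in(0,\beta_*]$, the constant $\frac12$ is the best possible.*

The increase is thus strict exactly when $k$ can be reached from the driver, and also from a stimulated site without meeting the driver. Beyond the dose and $w_0$, the bound involves only the shares of $k$'s spikes due to these two sources. The number of relays, their feedback and their background inputs do not otherwise enter.

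For the STDP parameters of [4], $\beta_*=1/2$ and $m/\gamma=510$ ms. The dose condition then holds in every network once $\sigma\ge620\,\mu^2$ ms.

If the STDP parameters are held fixed in the limit, the dose tends to zero. We can then treat the unreduced dynamics and identify the surplus over the bound. Let $M=(I-\pi')^{-1}\ge0$, where $\pi'$ is the restriction of $\pi$ to the sites other than $o$. For $k\ne o$ with $V_k>0$, set

$$
S_i=\sum_j\pi_{ij}\big(U_i+\tfrac12U_j\big)(V_j-V_i)^2,\qquad \mathcal S_k=\frac1{V_k}\sum_{i\ne o}M_{ki}S_i\ \ge0 .
$$

**Theorem 3.** *Assume (i)–(iv). Fix the STDP rule and a network with $J^0$ admissible. There is a neighborhood of $J^0$ with the following property for small $\mu$ and large $\sigma$. Let $J^{\rm on}$ and $J^{\rm off}$ be any limit points of synaptic trajectories started there, with and without stimulation. Then, for $k\neq o$ with $V_k>0$,*

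$$
\log\frac{K_k(J^{\rm on})}{K_k(J^{\rm off})}=w_1\beta\Big(\tfrac12U_kV_k+\mathcal S_k\Big)+\kappa\,O(\mu^2+1/\sigma), \tag{6}
$$

*with the right side evaluated at $J^0$ under stimulation. In particular, if $U_kV_k>0$, the influence strictly increases once $\mu$ and $1/\sigma$ are small enough.*

This is our second finding (point 2): *below the universal dose, collateral depression never outweighs potentiation in the driver's total influence.*

### 2.3 Path independence without background drive

Suppose the other sites have lost their own external inputs. The drawing then collapses onto the line $U+V=1$, and the reduced equilibrium can be described exactly.

**Theorem 4.** *Let $w_0=0$ and $\bar\nu_i=0$ for all $i\ne o$. At any dose, every reduced equilibrium satisfies*

$$
J_{ij}=e^{\beta U_i}J^0_{ij}\,e^{-\beta U_j}.
$$

*Thus all walks from $j$ to $i$ are multiplied by the same factor. All loop weights and all eigenvalues are unchanged.*

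*Suppose also that $J^0$ is admissible, that $o=a$ receives no synapses, and that a single site $b\ne a$ is stimulated. Then $\beta=\kappa\delta e^{-\delta^2/2}$ and there is exactly one reduced equilibrium. Its gain $X=K_b(J)/K_b(J^0)$ is the unique positive root of*

$$
\log X=\frac{\beta q_b}{q_b+XH},\qquad H=\frac{K_b(J^0)}{G_{bb}(J^0)} . \tag{7}
$$

For two sites joined by one connection, $H$ is its baseline weight. This gives our third finding (point 3): *under these conditions, a relay network of any depth is conditioned exactly like a single connection of weight $H$.* The gain is largest at $d=\sigma$.

### 2.4 Collateral depression and failure of conditioning

**Proposition 5.**

*(a) Let $w_0=0$. For every $\beta>0$, there is a four-site network with a reduced equilibrium of dose $\beta$ in which one route is multiplied by $e^{-9\beta/40}$. For $\beta=20$, the total influence on the end of that route also decreases.*

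*(b) There is a three-site network with two drivers, one of them $a$, in which conditioning lowers the influence of $a$ on a site downstream of the stimulus. This holds for the dynamics considered in Theorem 3, for all small $\mu$ and large $\sigma$.*

This is our last finding (point 4): *Theorem 2 concerns the sum over routes, and it needs both a bounded dose and a single driver.*

## 3. Discussion

### Summary

In the regime studied here, conditioning needs neither a direct synapse nor symmetric feedback. It works because each site's activity is an average of its inputs, as in Equation (3). Averaging turns the signed areas into a sum of nonnegative terms.

The results suggest two experimental predictions for slowly fluctuating states.

1. Conditioning should increase responses evoked from the source of the recorded fluctuations, at the stimulated site and at sites downstream of it. The source need not be the recorded site, which is relevant to triggering from muscle activity [2].
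2. When relays have little input of their own and synapses are far from saturation, the evoked response should grow without changing its time course, because all routes scale together.

### Model limitations and future steps

We treat linear excitatory populations and their rate correlations. Synchronous volleys triggered by a single neuron add fast correlations, which we omit and which need not be small. The theory in [4] includes these among the stimulated and recorded cells, without propagating them through the network. Delays comparable to conduction times, which can depress connections [17], are also outside our limit.

The constants in Theorem 2 do not depend on the network, but the errors in Theorems 1 and 3 do. We have not estimated those errors at physiological parameters. At finite dose we describe all reduced equilibria, without proving that trajectories converge to them. For $w_0=0$, the largest dose up to which influence never falls lies between 2 and 20, and its value remains open.

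## 4. Methods

### 4.1 Model

**Activity.** Each $\epsilon_{ij}$ is a probability measure on $[0,\infty)$ with finite mean. We write $J_{ij}=n_{ij}\bar J_{ij}$, where $\bar J_{ij}$ is the mean synaptic strength. The arbitrary real numbers $n_{ij}\ge0$ are mean synapse counts and define the wiring.

A matrix $J$ is *admissible* if it is positive exactly where $n_{ij}>0$, and $J+qe_a^\top$ has spectral radius below one. Every site is assumed reachable from a site with $\bar\nu_i>0$, so all mean rates are positive. For the stationary solution of (1), let $C_{ij}(\tau)=\langle\lambda_i(t+\tau)\lambda_j(t)\rangle$.

**Plastic synapses.** The STDP lobes $W^\pm\ge0$ on $(0,\infty)$ have integrals $I^\pm\in(0,\infty)$. Let $t^\pm$ be independent random lags with densities $W^\pm/I^\pm$. We assume they have finite variances, and put $m=\mathbb E(t^++t^-)$. With $\Delta_{ij}$ the axonal minus the dendritic delay, define

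$$
P_{ij}=\mathbb E\,C_{ij}(\Delta_{ij}+t^+),\qquad D_{ij}=\mathbb E\,C_{ij}(\Delta_{ij}-t^-),\qquad \Theta_{ij}=\frac1\gamma\log\frac{P_{ij}}{D_{ij}} . \tag{8}
$$

We use the averaged rule of [4] in continuous time, with the weight dependence of [18]. For $w=\bar J_{ij}/J_{\max}$ and $\eta,\gamma>0$,

$$
\frac{d\bar J_{ij}}{dt}=\eta\big[(1-w)^\gamma I^+P_{ij}-w^\gamma I^-D_{ij}\big].
$$

Define $w_0/(1-w_0)=(I^+/I^-)^{1/\gamma}$ and $J^0_{ij}=n_{ij}J_{\max}w_0$. The drift has the sign of $\frac{w_0}{1-w_0}e^{\Theta_{ij}}-\frac w{1-w}$. Equivalently,

$$
\operatorname{sign}\dot J_{ij}=\operatorname{sign}\big(J^*_{ij}(J)-J_{ij}\big),\qquad J^*_{ij}=J^0_{ij}/\Psi(\Theta_{ij}), \tag{9}
$$

which gives (2). The rule without a ceiling omits the factor $(1-w)^\gamma$. It satisfies (9) with $\Psi(z)=e^{-z}$ and $J^0_{ij}=n_{ij}J_{\max}(I^+/I^-)^{1/\gamma}$.

In [4], $I^+/I^-=255/340$, $\gamma=0.1$ and $m=17+34$ ms.

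### 4.2 Theory

#### Cross-correlations under slow drive: proof of Theorem 1

We first allow any number of drivers. Iterating (1) expresses $\lambda_i$ as a sum over walks $\Gamma$ that end at $i$ and use synapses or implant links. Let $J_\Gamma$ be the weight of a walk, $|\Gamma|$ its length and $N_\Gamma$ its number of implant links. Its travel time is $N_\Gamma d+T_\Gamma$. Here $T_\Gamma$ is a sum of independent draws from the filters, so $\mathbb ET_\Gamma=O(|\Gamma|)$. With $\rho(y)=e^{-y^2/2}$,

$$
C_{ij}(\tau)=r_ir_j+\mu^2\sum_l\chi_l\bar\nu_l^2\sum_{\substack{\Gamma:\,l\to i\\ \Gamma':\,l\to j}}J_\Gamma J_{\Gamma'}\;\mathbb E\,\rho\Big(\frac{\tau-T_\Gamma+T_{\Gamma'}}\sigma-\delta(N_\Gamma-N_{\Gamma'})\Big),
$$

where the two travel times are drawn independently.

The arguments of $\rho$ in $P_{ij}$ and $D_{ij}$ differ by $(t^++t^-)/\sigma$. Since $|\rho''|\le1$, the mean value theorem shows that the two expectations differ by

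$$
-\frac m\sigma\,\rho'\big(\delta(N_\Gamma-N_{\Gamma'})\big)+O\Big(\frac{1+|\Gamma|+|\Gamma'|}{\sigma^2}\Big).
$$

The errors are uniformly summable on compact admissible sets, because $\sum_{\Gamma:l\to i}(1+|\Gamma|)J_\Gamma$ is an entry of $(I-J-qe_a^\top)^{-2}$.

Put $u=Gq$. The walks from $l$ to $i$ with no implant link have total weight $G_{il}$. Those with $N\ge1$ links have total weight $u_ig^{N-1}G_{al}$, and summability forces $g<1$. Because $\rho'$ is odd, pairs in which neither walk uses the implant contribute nothing to the main term. Pairs in which both use it cancel under the exchange of $N_\Gamma$ and $N_{\Gamma'}$. Hence

$$
P_{ij}-D_{ij}=\frac{m\mu^2}\sigma\big(\Lambda_{ij}+O(1/\sigma)\big),\qquad
\Lambda_{ij}=h\sum_l\chi_l\bar\nu_l^2G_{al}\,(u_iG_{jl}-G_{il}u_j). \tag{10}
$$

Both $P_{ij}$ and $D_{ij}$ equal $r_ir_j(1+O(\mu^2))$. The mean value theorem for the logarithm therefore gives

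$$
\Theta_{ij}=\kappa\,\frac{\Lambda_{ij}}{r_ir_j}+\kappa\,O(\mu^2+1/\sigma). \tag{11}
$$

Now assume a single driver. The matrix $\pi'$ is diagonally similar to a principal submatrix of $J$. Its spectral radius is thus below one, and (3) has a unique solution. We have $u=q+Ju$, $K_o=1$, and $K_i=\sum_jJ_{ij}K_j$ for $i\ne o$. That solution is therefore

$$
V_i=K_i\,\frac{r_o}{r_i},\qquad U_i=(u_i-u_oK_i)\,\frac{r_a}{r_i}.
$$

It follows that $u_iG_{jo}-G_{io}u_j=G_{oo}\,r_ir_jA_{ij}/(r_ar_o)$. Only $l=o$ contributes to (10), so the main term of (11) is $\beta A_{ij}$.

Finally, $0<h\le e^{-1/2}/(1-g)$, while $(1-g)r_a=(G\bar\nu)_a\ge G_{ao}\bar\nu_o$ and $r_o\ge G_{oo}\bar\nu_o$. These give $0<\beta\le\kappa/\sqrt e$. ∎

#### A concavity inequality on the triangle

**Lemma 6.** *Let $0<\beta\le\beta_*$. There is a continuous function $\phi$ on $[0,\beta/4]$, with $\phi(0)=1$ and $0<\phi(s)\le e^{-w_1s/2}$, such that $f(V,U)=V\phi(\beta UV)$ has the following property. Whenever $x=\sum_j\pi_jx_j$ is a convex combination of points of $\mathcal T$,*

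$$
\sum_j\pi_j\,f(x_j)\,\Psi\big(\beta A(x,x_j)\big)\le f(x). \tag{12}
$$

*Proof.* By shrinking all points toward the centroid and using continuity, we may assume they are interior. Put $\Phi(x')=f(x')\Psi(\beta A(x,x'))$, so that $\Phi(x)=f(x)$. It suffices to show that $\Phi$ is concave along each interior segment starting at $x$. Then $\Phi(x_j)\le f(x)+\nabla\Phi(x)\cdot(x_j-x)$, and averaging gives (12).

Parametrize such a segment as $(V,U)=x+t\xi$ with $t\ge0$, and let dots denote $t$-derivatives. Set

$$
s=\beta UV\in(0,\beta/4),\qquad \alpha=\xi_V/V,\qquad \omega=\beta(U\xi_V-V\xi_U).
$$

The quantity $\omega$ is constant along the segment, and

$$
\Phi=V\phi(s)\Psi(\omega t),\qquad |\omega t|\le\beta,\qquad \dot s=2s\alpha-\omega,\qquad \ddot s=2\alpha(s\alpha-\omega).
$$

*Case $w_0=0$.* Take

$$
\phi=e^{-F},\qquad F(s)=\int_0^s\frac{dz}{1+\sqrt{1-2z}}\ \ge\ \frac s2 .
$$

Write $R=\sqrt{1-2s}\in(0,1)$ and $p=F'(s)=1/(1+R)$. Then $2sp=1-R$, $1-p=Rp$ and $F''=p^2/R$. For $L=\log\Phi=\log V-F(s)-\omega t$, we obtain

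$$
\dot L=\alpha-p\dot s-\omega=R\,(\alpha-p\omega),\qquad
\ddot L=-\alpha^2-\frac{p^2}R\dot s^2-p\ddot s=-\frac{(\alpha-p\omega)^2}R .
$$

Thus $\ddot\Phi/\Phi=(R^2-1/R)(\alpha-p\omega)^2\le0$.

*Case $w_0>0$.* Take $\phi=1-w_1\varphi$ with $\varphi=s/2+c_0s^2$. Choose $c_0=1/2$ if $w_0\le1/16$, and $c_0=3$ otherwise. On the respective ranges $s\le1/8$ and $s\le1/80$, we have $0<\phi\le1-w_1s/2\le e^{-w_1s/2}$.

Put $\theta=1/(w_1+w_0e^{\omega t})$ and $\ell=w_1\theta\in(0,1)$. At the point $\omega t$, $\Psi'=-\ell\Psi$ and $\Psi''=\ell\Psi$. Differentiating twice gives

$$
Q:=\frac{\ddot\Phi}{w_1V\Psi}=-\varphi''\dot s^2-\varphi'(6s\alpha^2-4\alpha\omega)-2\theta\phi\,\alpha\omega+2\ell\varphi'\omega\dot s+\theta\phi\,\omega^2 .
$$

In terms of $y=s\alpha$, this is

$$
Q=-\Big(20c_0+\frac3s\Big)y^2+Z\,y\omega-\big[2c_0+\ell(1+4c_0s)-\theta\phi\big]\omega^2+2\phi(1-\theta)\alpha\omega,
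$$

where

$$
0\le Z=16c_0+w_1(1+2c_0s)+2\ell(1+4c_0s)\le16c_0+3+10c_0s .
$$

To bound the last term of $Q$, note that $1-\theta=w_0\theta(e^{\omega t}-1)$ and $t\alpha=1-V(0)/V(t)\le1$. With $e_\beta=(e^\beta-1)/\beta$, and reading $(e^z-1)/z$ as 1 at $z=0$,

$$
2\phi(1-\theta)\alpha\omega=2\phi\,w_0\theta\,\frac{e^{\omega t}-1}{\omega t}\,(t\alpha)\,\omega^2\le2w_0\theta\,e_\beta\,\omega^2 .
$$

Also $\theta\phi\le\theta-\ell s/2=\ell+w_0\theta-\ell s/2$. Therefore

$$
Q\le-\Big(20c_0+\frac3s\Big)y^2+Z\,y\omega-Y\omega^2,\qquad Y=2c_0+\ell\big(4c_0+\tfrac12\big)s-w_0\theta(1+2e_\beta).
$$

It remains to check that $4(20c_0+3/s)Y\ge Z^2$.

- If $w_0\le1/16$ and $\beta\le1/2$, then $w_0\theta\le1/15$, $e_\beta\le1.3$ and $\ell\ge15/(15+\sqrt e)\ge0.9$. So $Y\ge0.76+2.25s$ and $Z\le11+5s$. The difference of the two sides is at least $9.12/s-63.6-20s-25s^2$. This decreases in $s$ and exceeds 6 at $s=1/8$.
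- If $w_0>1/16$ and $\beta\le1/20$, then $\theta$ and $e_\beta$ are at most $e^\beta<1.06$. So $Y\ge2.5$, $Z\le52$ and $20c_0+3/s\ge300$. The condition follows from $3000>52^2$. ∎

#### Summing over routes: proof of the bound in Theorem 2

Let $J$ be a reduced equilibrium, and define

$$
B_i=\frac{r_i}{r_o}f(x_i)=K_i(J)\,\phi(\beta U_iV_i)\ \ge0 .
$$

Then $B_o=1$. The function $f$ vanishes at $x_\dagger$ and $x_\circ$. For $i\ne o$, Equations (3), (4) and (12) therefore give

$$
\sum_jJ^0_{ij}B_j=\frac{r_i}{r_o}\sum_j\pi_{ij}\Psi(\beta A_{ij})f(x_j)\le B_i .
$$

By induction on $n$, $B_k$ is at least the total $J^0$-weight of the routes to $k$ with at most $n$ steps. Hence $K_k(J^0)\le B_k$, and the bound on $\phi$ gives (5).

If $V_k=0$, there is no route to $k$. If $U_k=0$, then (3) forces $U=0$ along every route to $k$, so all its areas vanish. In both cases the influence is unchanged. Sharpness is proved with the examples below. ∎

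#### Small doses: proof of Theorem 3

**Lemma 7.** *At any admissible $J$, and for $k\ne o$ with $V_k>0$, the derivative of $\log K_k$ in the direction $(J_{ij}A_{ij})$ equals $\frac12U_kV_k+\mathcal S_k$.*

*Proof.* Let $y_i$ be the derivative of $K_i$, multiplied by the fixed number $r_o/r_i$. Set $y_o=y_\dagger=y_\circ=0$. Differentiating $K_i=\sum_jJ_{ij}K_j$ gives

$$
y_i=\sum_j\pi_{ij}(y_j+V_jA_{ij}),\qquad i\ne o .
$$

Expanding both sides verifies the identity

$$
V_jA_{ij}+\tfrac12U_jV_j^2=\big(U_i+\tfrac12U_j\big)(V_j-V_i)^2+2U_iV_iV_j-U_iV_i^2-\tfrac12V_i^2U_j .
$$

By (3), the right side averages over $j$ to $S_i+\frac12U_iV_i^2$. Thus $z_i=y_i-\frac12U_iV_i^2$ vanishes at $o,\dagger,\circ$ and solves $z=\pi'z+S$ elsewhere. So $z=MS$, and the required derivative is $y_k/V_k$. ∎

To prove Theorem 3, choose a closed box of admissible weights centered at $J^0$, below the ceiling if there is one. By (11), $J^*(J)=J^0+O(\kappa)$ on this box. For small $\kappa$, Equation (9) makes the box forward invariant.

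The vector field is smooth, so the set $\Omega$ of limit points of a trajectory is compact and invariant in both time directions. Where a coordinate $J_{ij}$ attains its maximum or minimum over $\Omega$, its velocity vanishes, so $J_{ij}=J^*_{ij}(J)$ there. Consequently, $J_{ij}$ lies between $\min_\Omega J^*_{ij}$ and $\max_\Omega J^*_{ij}$ throughout $\Omega$.

This first shows that $\Omega$ lies within $O(\kappa)$ of $J^0$. Substituting this back into (11), and using $\kappa=O(1/\sigma)$, gives on $\Omega$

$$
\log\frac{J_{ij}}{J^0_{ij}}=w_1\kappa\,\frac{\Lambda_{ij}}{r_ir_j}\Big|_{J^0}+\kappa\,O(\mu^2+1/\sigma). \tag{13}
$$

This holds for any number of drivers. Without stimulation, $\Lambda=0$. With stimulation and one driver, the main term is $w_1\beta A_{ij}$, and Lemma 7 gives (6). Since $\beta/\kappa$ is a positive constant at $J^0$, the main term of (6) eventually dominates when $U_kV_k>0$. ∎

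#### Networks without background: proof of Theorem 4

No attribution ends at $\circ$, so $U_i+V_i=1$ and $A_{ij}=U_i-U_j$. Equation (4) is then the stated similarity, and its factors telescope along walks.

Under the additional assumptions, $g=0$, $G_{aa}=1$ and $r_a=\bar\nu_a$, which gives the value of $\beta$. Let a superscript 0 denote evaluation at $J^0$. The similarity gives $K_i=e^{\beta U_i}K_i^0$ and $u_i=q_be^{\beta(U_i-U_b)}G^0_{ib}$. Hence $X=e^{\beta U_b}$ and

$$
U_i=\frac{u_i}{u_i+K_i}=\frac{q_bG^0_{ib}}{q_bG^0_{ib}+XK^0_i}. \tag{14}
$$

Taking $i=b$ gives (7). Its left side increases from $-\infty$ to $\infty$, while its right side is bounded and decreasing. So it has exactly one root, which determines $U$ and $J$.

Conversely, define $U$ from this root by (14), and $J$ by the similarity. This $J$ is admissible, because it is similar to $J^0$ and no cycle uses the implant. The same calculation shows that its implant shares are the numbers $U_i$. It is therefore a reduced equilibrium. ∎

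#### Examples: sharpness in Theorem 2 and proof of Proposition 5

In the first two examples, $o=a$ receives neither synapses nor stimulation, and only its drive fluctuates. The dose $\beta=\kappa\delta e^{-\delta^2/2}$ can then be given any positive value. We specify an acyclic $J$, and choose the nonnegative mean drives that make all rates equal to 1. We then choose the counts $n_{ij}$ so that $J^0_{ij}=J_{ij}\Psi(\beta A_{ij})$. This makes $J$ a reduced equilibrium.

*Sharpness.* Fix $n\ge1$. A site $b_0$ receives no synapses and is stimulated with gain $\varepsilon$. For $1\le l\le n$, a site $c_l$ receives weight $(l+1)/(2n)$ from $a$. A site $b_l$ receives weight $\frac12$ from each of $b_{l-1}$ and $c_l$. Then

$$
x_{c_l}=\Big(\frac{l+1}{2n},\,0\Big),\qquad x_{b_l}=\Big(\frac l{2n},\,2^{-l}\varepsilon\Big).
$$

The only nonzero $S_i$ are $S_{b_l}=\frac32U_{b_l}/(2n)^2$ for $l\ge1$. For $k=b_n$ we have $M_{kb_l}=2^{l-n}$ and $V_k=\frac12$, so $\mathcal S_k=\frac3{2n}U_kV_k$.

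The matrix $J$ does not depend on $\varepsilon$, and all areas are $O(\varepsilon)$. Lemma 7 gives

$$
\log\frac{K_k(J)}{K_k(J^0)}=w_1\beta\,U_kV_k\Big(\frac12+\frac3{2n}\Big)+O(\varepsilon^2).
$$

Letting $\varepsilon\to0$ and then $n\to\infty$ shows that $\frac12$ cannot be increased.

*Proposition 5(a).* Take $J_{ca}=J_{bc}=q_b=\frac12$, $J_{ka}=\frac{19}{20}$ and $J_{kb}=\frac1{20}$. Then

$$
x_c=\big(\tfrac12,0\big),\qquad x_b=\big(\tfrac14,\tfrac12\big),\qquad x_k=\big(\tfrac{77}{80},\tfrac1{40}\big).
$$

Along $a\to c\to b\to k$, the values of $A$ sum to $0+\frac14-\frac{19}{40}=-\frac9{40}$. This route has conditioned weight $1/80$, and hence baseline weight $e^{9\beta/40}/80$. At $\beta=20$,

$$
K_k(J^0)\ge\frac{e^{4.5}}{80}>\frac{77}{80}=K_k(J).
$$

*Proposition 5(b).* Let $J^0$ be the ring $c\to a\to b\to c$, with all weights equal to $v\in(0,1)$. Give every site a positive mean drive, and stimulate $b$ weakly enough that $J^0$ is admissible.

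First let only $c$ fluctuate. In the order $(a,b,c)$, the vector $u$ is proportional to $(v^2,1,v)$, and $G_{\cdot c}$ is proportional to $(v,v^2,1)$. By (10), $(\Lambda_{ba},\Lambda_{cb})$ is a positive multiple of $(v,-1)$.

The influence of $a$ on $c$ is $J_{cb}J_{ba}$. By (13), the leading change of its logarithm is a positive multiple of

$$
\frac v{r_a}-\frac1{r_c}=-\frac{\bar\nu_a}{r_ar_c}<0,
$$

where we used $r_a=\bar\nu_a+vr_c$. Since $\Lambda$ is linear in $\chi$, the sign persists for small $\chi_a>0$. Both $a$ and $c$ are then drivers. ∎
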